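# HOMOGENEOUS COMPACTLY EPI-LIPSCHITZIAN SETS: MANIFOLD CHARACTERIZATIONS AND THE EXACT ORDER OF SMOOTHNESS IN $\ell_p$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two points of a closed subset $S$ of a Banach space have the same $C^k$ type if a local $C^k$ diffeomorphism of the space preserves $S$ and sends one point to the other. The set is $C^k$ homogeneous if it has a single type. We prove that, in an Asplund space, $S$ is a $C^1$ submanifold of finite codimension near a point if and only if $S$ is compactly epi-Lipschitzian there and the $C^1$ type of the point is nonmeager in $S$. In any Banach space, a closed, compactly epi-Lipschitzian, $C^k$ homogeneous set is a $C^k$ submanifold, provided that the derivatives of the diffeomorphisms at a base point can be chosen in a norm separable set. Without this proviso, the conclusion holds for all such subsets of $\ell_p$ exactly when $k<p$ and $k\le 2$. In particular, $\ell_2$ contains a $C^{1,1}$ hypersurface that is homogeneous under real analytic diffeomorphisms and is nowhere of class $C^2$.

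**Key words.** compactly epi-Lipschitzian set, tangent cone, Fréchet normal, homogeneous set, submanifold of finite codimension, Asplund space

**AMS subject classifications.** Primary, 49J52, 58B10; Secondary, 46G05, 54E52

**1. Introduction.** The epi-Lipschitzian sets of Rockafellar [14] are locally epigraphs of Lipschitzian functions. The compactly epi-Lipschitzian sets of Borwein and Strójwas [4] have no such representation, since they include all closed subsets of finite dimensional spaces. Their role is to carry finite dimensional facts over to Banach spaces. This has been done for the limit formula for the Clarke tangent cone [4], for compactness properties of normals [6, 9], and for subdifferential calculus [10]. Correa, Gajardo, and Thibault [5] placed these sets within the family of $K$ directionally Lipschitzian sets and characterized them by a uniform inclusion involving Bouligand tangent cones. Behind these works lies the question of how much of the geometry of closed subsets of $\mathbb R^n$ survives in this class.

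We study this question for the principle that a closed set which looks the same at all its points is smooth. Repovš, Skopenkov, and Ščepin [13] (see also [15]) proved that a locally compact subset of $\mathbb R^n$ that is homogeneous under local $C^1$ diffeomorphisms is a $C^1$ submanifold. Wilkinson [17] proved the corresponding result for every order $k$. No group structure is assumed, nor any continuous dependence of the diffeomorphisms on the points. The principle fails for general closed sets in infinite dimensions. For instance, the integer valued functions form a closed nondiscrete subgroup of $L_2[0,1]$ whose Bouligand tangent cones are trivial.

The closest infinite dimensional results that we know concern unit spheres and linear isometries; see the survey [2]. An Asplund space with an almost transitive norm is uniformly smooth, while certain nonseparable $L_p$ spaces have transitive norms of limited smoothness. In another direction, Jourani and Sène [8] gave geometric characterizations of the strict Hadamard differentiability of sets.

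This work has three main results. The first, Theorem 3.2, concerns a closed subset of an Asplund space that is compactly epi-Lipschitzian at a point. If the points of the same $C^1$ type form a nonmeager part of the set, then the set is a $C^1$ submanifold of finite codimension near that point. Thus every type of singularity is meager. To our knowledge, this weakening of homogeneity is new even in $\mathbb R^n$.

The second, Theorem 4.6, holds in every Banach space and for every order. A closed, compactly epi-Lipschitzian, $C^k$ homogeneous set is a $C^k$ submanifold if the first derivatives of the diffeomorphisms at a base point form a norm separable set. Both additional assumptions are automatic in $\mathbb R^n$.

The third, Theorem 6.2, determines what remains in $\ell_p$, $1\le p<\infty$, without the separability assumption. The conclusion holds at order one exactly when $p>1$, at order two exactly when $p>2$, and never at order three or higher.

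As in [13], we combine homogeneity with the Baire theorem, and as in [17], we pass to jets to reach higher orders. The tangential characterization of [5] takes the place of local compactness.

Section 2 collects the definitions and two lemmas. Section 3 treats nonmeager types, and section 4 treats separable families of derivatives. Section 5 gives second order results without separability, and section 6 shows that they are optimal in $\ell_p$.

**2. Preliminaries.** Throughout, $X$ is a real Banach space with open unit ball $B_X$, and $S\subset X$ is a nonempty closed set with distance function $d_S$. Derivatives are taken in the Fréchet sense. The Bouligand tangent cone $T_B(S;x)$ consists of all limits of sequences $(u_n-x)/t_n$ with $u_n\in S$ and $t_n\downarrow0$.

The set $S$ is *compactly epi-Lipschitzian* at $\bar x\in S$ if there are a compact set $K$ and $r>0$ such that $S\cap B(\bar x,r)+trB_X\subset S-tK$ for $0<t<r$. By [5, Corollary 4.6], this holds if and only if, for some compact $K$ and some $r>0$,
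$$rB_X\subset T_B(S;x)-K\qquad\forall x\in S\cap B(\bar x,r).\tag{2.1}$$

DEFINITION 2.1. *A $C^k$ symmetry of $S$ from $x\in S$ to $x'\in S$ is a $C^k$ diffeomorphism $\Phi:U\to U'$ between open neighborhoods of these points in $X$ such that $\Phi(x)=x'$ and $\Phi(S\cap U)=S\cap U'$. The $C^k$ type of $x$ is the set of all $x'$ for which such a symmetry exists. The set $S$ is $C^k$ homogeneous if it consists of one type.*

We call $S$ a *$C^k$ submanifold of codimension $m$* near $x$ if $X=Y\oplus E$, with $Y$ closed and $\dim E=m$, and $S$ coincides near $x$ with the graph $\{y+g(y):y\in\Omega\}$ of a $C^k$ mapping $g$ from an open set $\Omega\subset Y$ into $E$. We always write $P$ for the projection onto $Y$ along $E$. The class $C^{k,\alpha}$, where $D^kg$ is locally $\alpha$-Hölder, is defined in the same way. By the implicit function theorem, any complement $E$ of the tangent space may be used. The classes $C^k$ and $C^{k,\alpha}$ are preserved by diffeomorphisms of class $C^k$ and $C^{k+1}$, respectively. The graph of a locally Lipschitzian $g$ is compactly epi-Lipschitzian, with $K$ a ball of $E$.

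A subset of a metric space is *thick* in a nonempty open set $W$ if it is nonmeager in every nonempty open subset of $W$. It is then dense in $W$. The Banach category theorem [11, Chapter 16] gives the following *category principle*: if a nonmeager set is a countable union of arbitrary sets, then one of them is thick in some nonempty open set.

A functional $p\in X^*$ is an *$\varepsilon$-normal* to $S$ at $x$ if
$$\langle p,u-x\rangle\le\varepsilon\|u-x\|+o(\|u-x\|)\qquad\text{as }u\to x\text{ in }S.$$
The $0$-normals are the Fréchet normals. We call $p$ a *strict $\varepsilon$-normal* at $x$ if $|\langle p,u-u'\rangle|\le\varepsilon\|u-u'\|$ for all $u,u'\in S$ near $x$. The functionals that have this property for every $\varepsilon>0$ form a closed subspace $N^s(x)$. If $\Phi$ is a $C^1$ symmetry, then $D\Phi(x)^*$ maps $N^s(\Phi(x))$ onto $N^s(x)$, and it maps $\varepsilon$-normals at $\Phi(x)$ to $\|D\Phi(x)\|\varepsilon$-normals at $x$.

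Closed subspaces of Asplund spaces are Asplund. We use two further facts about an Asplund space $X$.

- (A1) Every nonempty bounded subset of $X^*$ has nonempty relatively weak-star open subsets of arbitrarily small diameter [12, Theorem 2.32].
- (A2) The points at which a closed subset of $X$ has a nonzero Fréchet normal are dense in its boundary [10, Corollary 2.21].

Estimates of the following kind go back to Loewen [9] and Ioffe [6].

LEMMA 2.2. *Let $S$ be compactly epi-Lipschitzian at $\bar x$. There are an open neighborhood $U$ of $\bar x$, a constant $C>0$, and a weak-star continuous linear mapping $R:X^*\to\mathbb R^n$ such that every $\varepsilon$-normal $p$ at a point of $S\cap U$ satisfies*
$$\|p\|\le C(|Rp|+\varepsilon).\tag{2.2}$$

*Proof.* Take $K$ and $r$ from (2.1), and let $\kappa=\max_{v\in K}\|v\|$. Choose $v_1,\dots,v_n$ with $K\subset\{v_1,\dots,v_n\}+(r/2)B_X$, and put $Rp=(\langle p,v_i\rangle)_{i\le n}$. For $b\in rB_X$ there is $v\in K$ such that $b+v$ is tangent, so that $\langle p,b+v\rangle\le\varepsilon(r+\kappa)$. Hence
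$$\langle p,b\rangle\le|Rp|+(r/2)\|p\|+\varepsilon(r+\kappa).$$
Taking the supremum over $b$ gives (2.2). $\square$

For an integer $m\ge0$, let $\omega_m(x)$ be the infimum of those $\varepsilon>0$ for which there are an $m$-dimensional subspace $M\subset X^*$ and a neighborhood of $x$ in $S$ on which
$$|\langle q,u-u'\rangle|\le\varepsilon\|q\|\,\|u-u'\|\qquad\forall q\in M.\tag{2.3}$$
The function $\omega_m$ is upper semicontinuous, and $\omega_m(x)=0$ if $\dim N^s(x)\ge m$. Since a $C^1$ symmetry $\Phi$ is strictly differentiable, transporting $M$ by $(D\Phi(u)^{-1})^*$ gives
$$\omega_m(\Phi(u))\le\|D\Phi(u)\|\,\|D\Phi(u)^{-1}\|\,\omega_m(u).\tag{2.4}$$

LEMMA 2.3. *Suppose that an open subset of $S$ is the graph of a Lipschitzian mapping $g:\Omega\to E$, with $\Omega$ open in $Y$ and $\dim E=m$. If $\omega_m$ vanishes on this graph, then $g$ is of class $C^1$.*

*Proof.* Let $L$ be a Lipschitz constant of $g$. Fix $y\in\Omega$, and take $M$ as in (2.3) at $y+g(y)$. For $q\in M$ and $a,b$ near $y$,
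$$|\langle q,a-b\rangle+\langle q,g(a)-g(b)\rangle|\le\varepsilon(1+L)\|q\|\,\|a-b\|.$$
Thus $\|q|_Y\|\le L\|q|_E\|+\varepsilon(1+L)\|q\|$. For small $\varepsilon$ it follows that $\|q\|\le C'\|q|_E\|$, with $C'$ independent of $\varepsilon$.

Every $\xi\in E^*$ is therefore the restriction of some $q_\varepsilon\in M$, and $\xi\circ g+q_\varepsilon|_Y$ has Lipschitz constant $O(\varepsilon)$ near $y$. The functionals $-q_\varepsilon|_Y$ converge in norm as $\varepsilon\to0$, and their limit is a strict derivative of $\xi\circ g$ at $y$. A mapping that is strictly differentiable at every point of an open set is of class $C^1$. $\square$

**3. Characterization by category.** Call $x\in S$ *stable* if every bounded sequence of $\varepsilon_i$-normals at $x$, with $\varepsilon_i\to0$, has a subsequence converging in norm to an element of $N^s(x)$. This property is preserved by $C^1$ symmetries. The next lemma is a counterpart for sets of Zajíček's results on generic strict differentiability [18].

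LEMMA 3.1. *Let $X$ be Asplund, and let $S$ and $U$ be as in Lemma 2.2. The stable points are residual in $S\cap U$.*

*Proof.* Let $\xi\in\mathbb Q^n$ and $i,j\in\mathbb N$. For $x\in S\cap U$, let $\Gamma(x)$ be the set of all $p$ such that $\|p\|\le1$, $|Rp-\xi|\le1/i$, and
$$\langle p,u-x\rangle\le\|u-x\|/i\qquad\forall u\in S\cap B(x,1/j).$$
The graph of $\Gamma$ is closed for the product of the norm and weak-star topologies. Hence its domain $A_{\xi,i,j}$ is closed in $S\cap U$. Let $G_{\xi,i}$ be the open subset of $S\cap U$ where there is a strict $(2/i)$-normal $q$ with $|Rq-\xi|\le1/i$. We claim that $A_{\xi,i,j}\setminus G_{\xi,i}$ is nowhere dense.

Let $W\subset A_{\xi,i,j}$ be nonempty and open. By Zorn's lemma there is a minimal weak-star compact subset $Q$ of the dual ball that meets $\Gamma(u)$ for all $u\in W$. By (A1) there is a weak-star open set $V$ such that $Q\cap V$ is nonempty and has diameter at most $1/i$. By minimality, $Q\setminus V$ misses $\Gamma(u_0)$ for some $u_0\in W$. By compactness, it misses $\Gamma(u)$ for all $u$ near $u_0$, so these sets $\Gamma(u)$ meet $Q\cap V$.

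Choose $q\in\Gamma(u_0)\cap Q\cap V$. Then $\langle q,u'-u\rangle\le(2/i)\|u'-u\|$ for all $u,u'\in S$ near $u_0$. Hence $u_0\in G_{\xi,i}$, which proves the claim.

Now let $x$ lie outside all these nowhere dense sets, and let $(p_i)$ be a sequence as in the definition of stability. After scaling and passing to a subsequence, we may assume that $\|p_i\|\le1$ and $\varepsilon_i<1/i$. For each $i$ there is then a strict $(2/i)$-normal $q_i$ at $x$ with $|R(p_i-q_i)|\le2/i$. Since $p_i-q_i$ is a $(3/i)$-normal and $q_i-q_l$ is a $(2/i+2/l)$-normal, (2.2) gives
$$\|p_i-q_i\|\le5C/i,\qquad\|q_i-q_l\|\le C\big(|Rq_i-Rq_l|+2/i+2/l\big).$$
Along a subsequence on which $Rq_i$ converges, both sequences converge in norm to the same element of $N^s(x)$. $\square$

THEOREM 3.2. *Let $S$ be a closed subset of an Asplund space, and let $\bar x\in S$. The following are equivalent:*

- (a) *$S$ is a $C^1$ submanifold of finite codimension near $\bar x$.*
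- (b) *$S$ is compactly epi-Lipschitzian at $\bar x$, and the $C^1$ type of $\bar x$ is nonmeager in $S$.*

*Proof.* (a) $\Rightarrow$ (b). The mappings $y+e\mapsto y+a+e+g(y+a)-g(y)$, for small $a\in Y$, are symmetries. So the type of $\bar x$ contains a neighborhood of $\bar x$ in $S$. Also, $g$ is locally Lipschitzian.

(b) $\Rightarrow$ (a). Let $O$ be the type of $\bar x$, and take $C$ and $R$ from Lemma 2.2.

(1) *Choice of uniform symmetries.* The set $O$ is thick near one of its points. Applying a symmetry, we see that it is thick near $\bar x$. By Lemma 3.1 it contains a stable point, so $\bar x$ is stable. By (2.2), $R$ is injective on $N^s(\bar x)$. Hence $m=\dim N^s(x)$ is finite and independent of $x\in O$.

For $x\in O$, choose a symmetry $\Phi_x$ from $\bar x$ to $x$. Let $O_N$ be the set of those $x$ for which $\Phi_x$ and $\Phi_x^{-1}$ are defined on $B(\bar x,1/N)$ and $B(x,1/N)$, respectively, with derivatives of norm at most $N$ there. Some $O_N$ is thick in an open set $W\subset S$.

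Fix $x_0\in O\cap W$ and a basis $q_1,\dots,q_m$ of $N^s(x_0)$ consisting of unit vectors. Put $Y=\bigcap_l\ker q_l$, and let $E$ be a complement of $Y$. On a small closed neighborhood $S_0$ of $x_0$ in $S$ we have
$$\|(I-P)(u-u')\|\le\|P(u-u')\|.$$
Therefore $P(S_0)$ is closed, and $S_0$ is the graph of a Lipschitzian mapping $g:P(S_0)\to E$. Shrink $W$ so that $x_0\in W\subset S_0$. Then $P(W)$ is relatively open in $P(S_0)$.

(2) *The set $P(W)$ has an interior point in $Y$.* Suppose not, and fix $\varepsilon>0$. On a neighborhood of $x_0$ in $W$, the functionals $q_1,\dots,q_m$ are strict $\varepsilon$-normals. By the category principle, this neighborhood contains a nonempty open set $W'$ in which, for some $\delta\in\,]0,1/N[$, the set
$$D=\{x\in O_N:\|D\Phi_x(u)-D\Phi_x(\bar x)\|\le\varepsilon\ \ \forall u\in B(\bar x,\delta)\}$$
is dense.

All points of $P(W')$ are boundary points of $P(S_0)$ in $Y$. Apply (A2) in $Y$ and compose with $P$. This gives a point $z\in W'$ and a unit Fréchet normal $q_0$ to $S$ at $z$ that vanishes on $E$. Put
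$$\Sigma=\Big\{\beta\in\mathbb R^{m+1}:\sum_{l=0}^m|\beta_l|=1,\ \beta_0\ge0\Big\},\qquad q_\beta=\sum_{l=0}^m\beta_lq_l.$$
Since $q_0$ vanishes on $E$ and the other $q_l$ vanish on $Y$, there is $c>0$, independent of $\varepsilon$, such that $c\le\|q_\beta\|\le1$ on $\Sigma$. There is also $\sigma>0$ such that
$$\langle q_\beta,u-z\rangle\le\varepsilon\|u-z\|\qquad\forall u\in S\cap B(z,\sigma),\ \beta\in\Sigma.$$

Take $x_j\in D$ with $x_j\to z$. Put $T_j=D\Phi_{x_j}(\bar x)$ and $u_j=\Phi_{x_j}^{-1}(z)$, so that $u_j\in S$ and $u_j\to\bar x$. Let $\tau=\min\{\delta,\sigma/(2N)\}$. For large $j$ and $u\in S\cap B(\bar x,\tau)$,
$$\|\Phi_{x_j}(u)-z\|\le N\|u-u_j\|<\sigma,\qquad\|\Phi_{x_j}(u)-z-T_j(u-u_j)\|\le\varepsilon\|u-u_j\|.$$
Consequently,
$$\langle T_j^*q_\beta,u-u_j\rangle\le(N+1)\varepsilon\|u-u_j\|.\tag{3.1}$$
Since $\|T_j^*q_\beta\|\ge c/N$, estimate (2.2) at $u_j$ yields
$$|RT_j^*q_\beta|\ge c/(CN)-(N+1)\varepsilon.\tag{3.2}$$

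Let $(p_0^\varepsilon,\dots,p_m^\varepsilon)$ be a weak-star cluster point of $(T_j^*q_0,\dots,T_j^*q_m)$. As $\tau$ does not depend on $j$, (3.1) shows that each $p_l^\varepsilon$ is an $(N+1)\varepsilon$-normal at $\bar x$. Its norm is at most $N$.

By stability, along some sequence $\varepsilon\to0$ these functionals converge to $p_0,\dots,p_m\in N^s(\bar x)$. By (3.2), $\sum_l\beta_lp_l\ne0$ for every $\beta\in\Sigma$. So $p_0,\dots,p_m$ are linearly independent, contradicting $\dim N^s(\bar x)=m$.

(3) *Smoothness.* Let $x\in W$, and take $x_j\in O_N$ with $x_j\to x$. The points $u_j=\Phi_{x_j}^{-1}(x)$ tend to $\bar x$. By (2.4) and upper semicontinuity,
$$\omega_m(x)\le N^2\limsup_j\omega_m(u_j)\le N^2\omega_m(\bar x)=0.$$
By (2) and Lemma 2.3, a nonempty open part of $W$ is a $C^1$ submanifold of codimension $m$. This part meets $O$, and a symmetry carries the conclusion to $\bar x$. $\square$

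COROLLARY 3.3. *Let $S$ be a closed subset of an Asplund space.*

- (i) *If $S$ is $C^1$ homogeneous and compactly epi-Lipschitzian at one point, then it is a $C^1$ submanifold of finite codimension.*
- (ii) *If $S$ is compactly epi-Lipschitzian at every point and has countably many $C^1$ types, then it is a $C^1$ submanifold near each point of a dense open subset of $S$.*

*Proof.* In both cases, by the Baire theorem, every nonempty open subset of $S$ meets a nonmeager type. In (i) apply the theorem at the given point and then use homogeneity. $\square$

**4. Separable families of symmetries.** In this section $X$ is any Banach space. We call $S$ *separably $C^k$ homogeneous* if there are $\bar x\in S$ and $C^k$ symmetries $\Phi_x$ from $\bar x$ to $x$, for all $x\in S$, such that $\{D\Phi_x(\bar x):x\in S\}$ is separable in the operator norm. Composition with a fixed symmetry shows that any point of $S$ can serve as $\bar x$. We take $\bar x=0$.

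We first show that such a set is approximately an additive group.

LEMMA 4.1. *Let $S$ be separably $C^1$ homogeneous. For each $\varepsilon>0$ there is $\delta>0$ such that*
$$d_S\Big(u_0+\sum_{i=1}^nw_i\Big)\le\varepsilon\sum_{i=1}^n\|w_i\|\tag{4.1}$$
*whenever $u_0\in S\cap\delta B_X$, each $w_i$ is a difference of two points of $S\cap\delta B_X$, and $\sum_i\|w_i\|<\delta$.*

*Proof.* Fix $\eta\in\,]0,1/2[$. By separability and the category principle, there are an invertible operator $T$ and $\rho>0$ such that $\|T^{-1}D\Phi_x-I\|\le\eta$ on $\rho B_X$ for all $x$ in a dense subset of some nonempty open part of $S$.

Put $S'=T^{-1}S$. We obtain an open set $W\subset S'$, a dense set $D\subset W$, and mappings $\Theta_z=T^{-1}\Phi_{Tz}$ on $\rho B_X$, for $z\in D$. They satisfy $\Theta_z(0)=z$, and $\Theta_z(u)\in S'$ if and only if $u\in S$. The mapping $\Theta_z-I$ is $\eta$-Lipschitzian. Hence the image of $\Theta_z$ contains $B(z,\rho/2)$, and $\Theta_z^{-1}-I$ is $2\eta$-Lipschitzian.

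First for $z\in D$, and then by continuity for all $z\in W$, we get
$$d_{S'}(z+u)\le\eta\|u\|\quad\text{for }u\in S\cap\rho B_X,$$
$$d_S(z'-z)\le2\eta\|z'-z\|\quad\text{for }z'\in S'\cap B(z,\rho/2).$$
Fix one of the mappings, say $\Theta$. Let $w=u-u'$ with $u,u'\in S$ near $0$. The second inequality, with $z=\Theta(u')$ and $z'=\Theta(u)$, gives $d_S(w)\le4\eta\|w\|$. The first then gives $d_{S'}(z+w)\le7\eta\|w\|$ for all $z\in W$.

Starting from $z_0=\Theta(u_0)$, choose $z_i\in S'$ with $\|z_i-z_{i-1}-w_i\|\le8\eta\|w_i\|$. These points stay within $7\delta$ of $\Theta(0)$. For small $\delta$ they therefore lie in $W$ and in the image of $\Theta$. The point $\Theta^{-1}(z_n)\in S$ is within $18\eta\sum_i\|w_i\|$ of $u_0+\sum_iw_i$. $\square$

The next argument is modeled on the classical proof of the closed subgroup theorem.

PROPOSITION 4.2. *If $S$ is separably $C^1$ homogeneous and compactly epi-Lipschitzian at $0$, then it is a $C^1$ submanifold of finite codimension.*

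*Proof.* Let $Y=T_B(S;0)$. If $h=\lim u_n/t_n\in Y$, then $h$ is the limit of sums of $\lfloor1/t_n\rfloor$ copies of $u_n-0$, and $-h$ is obtained likewise from $0-u_n$. Thus (4.1) remains true when some of the $w_i$ belong to $Y\cup(-Y)$.

It follows that $d_S(t(h-h'))=o(t)$ for $h,h'\in Y$. So the closed cone $Y$ is a subspace. By (2.1), $X/Y$ is locally compact. Hence $X=Y\oplus E$ with $m=\dim E<\infty$.

Let $w_n=u_n-u_n'\ne0$, where $u_n,u_n'\to0$ in $S$. By (4.1), $d_S(w_n-Pw_n)=o(\|w_n\|)$. Every cluster point of $(w_n-Pw_n)/\|w_n\|$ therefore lies in $Y\cap E=\{0\}$. As $E$ is finite dimensional,
$$\|(I-P)(u-u')\|=o(\|u-u'\|)\qquad\text{as }u,u'\to0\text{ in }S.\tag{4.2}$$

Next take $\varepsilon>0$ with $4\varepsilon\|P\|\le1$, and let $y\in Y$ be small. Starting at $u_0=0$, use (4.1) to choose $u_{n+1}\in S$ with
$$\|u_{n+1}-u_n-(y-Pu_n)\|\le2\varepsilon\|y-Pu_n\|.$$
The norm of $y-Pu_n$ is at least halved at each step. The sequence stays in $\delta B_X$ and converges to some $u\in S$ with $Pu=y$ and $\|u\|=O(\|y\|)$.

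Together with (4.2), this shows that $S$ is, near $0$, the graph of a Lipschitzian mapping on a neighborhood of $0$ in $Y$, and that $Y^\perp\subset N^s(0)$. By homogeneity $\omega_m$ vanishes on $S$. Lemma 2.3 and homogeneity complete the proof. $\square$

For higher orders, suppose that an open part of $S$ is the graph of a $C^j$ mapping $g:\Omega\to E$, where $j\ge1$ and $\Omega$ is a ball. Put $\iota(y)=y+g(y)$ and $G=D^jg$. The mapping $G$ takes values in the space $Z$ of bounded $j$-linear mappings from $Y^j$ to $E$.

LEMMA 4.3. *Let $\Phi$ be a $C^{j+1}$ symmetry from $\iota(y)$ to $\iota(y')$. Then $\varphi=P\circ\Phi\circ\iota$ is a $C^1$ diffeomorphism between neighborhoods of $y$ and $y'$, and*
$$G(\varphi(a))=\Psi(a,G(a))\qquad\text{for }a\text{ near }y,\tag{4.3}$$
*where $\Psi$ is of class $C^1$ near $(y,G(y))$. The operators $D\varphi(y)$ and $\partial_2\Psi(y,G(y))$ are invertible. For fixed $y$, they are continuous functions of $D\Phi(\iota(y))$.*

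*Proof.* The inverse of $\varphi$ is $P\circ\Phi^{-1}\circ\iota$. Put $T(a)=D\Phi(\iota(a))$ and
$$H(a)=\big(I-P-Dg(\varphi(a))P\big)T(a)|_E.$$
The first factor is the projection onto $E$ along the tangent space at $\iota(\varphi(a))$. So $H(a)$ is an automorphism of $E$.

Differentiating $g\circ\varphi=(I-P)\circ\Phi\circ\iota$ once gives (4.3) for $j=1$, with
$$\Psi(a,A)=(I-P)T(a)(I+A)\,[PT(a)(I+A)]^{-1}.$$
For $j\ge2$, differentiating $j$ times gives
$$G(\varphi(a))\big(D\varphi(a)\,\cdot,\dots,D\varphi(a)\,\cdot\big)=H(a)G(a)+J(a).$$
Here $J$ involves only derivatives of $\Phi$ of order at most $j$ and of $g$ of order at most $j-1$. Thus $J$, $H$, and $D\varphi$ are of class $C^1$, and (4.3) follows.

In both cases $\partial_2\Psi(y,G(y))$ is the operator
$$A\mapsto H(y)A\big(D\varphi(y)^{-1}\cdot,\dots,D\varphi(y)^{-1}\cdot\big).$$
The formula for $j=1$ shows that $Dg(y')$ is a continuous function of $T(y)$, which gives the last assertion. $\square$

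LEMMA 4.4. *Let $S$ be $C^{j+1}$ homogeneous. If $G$ is locally Lipschitzian and is differentiable at one point, then $G$ is of class $C^1$.*

*Proof.* By (4.3), $G$ is differentiable everywhere. Work in a ball on whose double $G$ is Lipschitzian, and fix $\varepsilon>0$. For large integers $\lambda$, let $A_\lambda$ be the set of $y$ in this ball such that
$$\Big\|\frac{G(y+sh)-G(y)}s-\frac{G(y+th)-G(y)}t\Big\|\le\varepsilon\qquad\text{for }\|h\|\le1,\ 0<s,t\le1/\lambda.$$
These sets are closed and cover the ball. For $y\in A_\lambda$, the operator $DG(y)$ is within $\varepsilon$, uniformly on the unit ball, of $h\mapsto\lambda(G(y+h/\lambda)-G(y))$. The latter mapping depends continuously on $y$ in the uniform norm.

So the oscillation of $DG$ is at most $2\varepsilon$ on a dense open set. Hence $DG$ has a point of continuity, and by (4.3) it is continuous everywhere. $\square$

PROPOSITION 4.5. *If $S$ is separably $C^{j+1}$ homogeneous and $g$ is of class $C^j$, with $j\ge1$, then $g$ is of class $C^{j+1}$.*

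*Proof.* We may assume that $0\in\Omega$ and $g(0)=0$. Apply Lemma 4.3 to the symmetry from $0$ to $\iota(y)$, obtaining $\varphi_y$ and $\Psi_y$. Put $M_y=D\varphi_y(0)$ and $\Delta(h)=G(h)-G(0)$. Then
$$G(\varphi_y(h))-G(y)=\Lambda_y\Delta(h)+B_yh+o(\|h\|+\|\Delta(h)\|),\tag{4.4}$$
where $B_y$ and $\Lambda_y$ are the partial derivatives of $\Psi_y$. The pairs $(M_y,\Lambda_y)$ form a separable set of pairs of invertible operators.

(1) *$G$ is locally Lipschitzian.* By the category principle there are an invertible $\Lambda$, an integer $N$, a ball $W=B(c,2\rho)$, and a dense set $D\subset W$ such that, for $y\in D$ and $\|h\|\le1/N$,
$$\|\varphi_y(h)-y\|\le N\|h\|,$$
$$\|\Lambda^{-1}(G(\varphi_y(h))-G(y))-\Delta(h)\|\le\tfrac12\|\Delta(h)\|+N\|h\|.$$
We may assume that $\overline W\subset\Omega$ and that $\|\Lambda^{-1}G\|\le\kappa$ on $\overline W$.

Let $\mu\in Z^*$ have norm one. Ekeland's principle, applied to $-\mu\circ\Lambda^{-1}G$ on $\overline W$, gives a point $z$ with $\|z-c\|\le\rho$ and
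$$\langle\mu,\Lambda^{-1}(G(b)-G(z))\rangle\le(2\kappa/\rho)\|b-z\|\qquad\forall b\in W.$$
For $\|h\|<\min\{1,\rho\}/N$, take $b=\varphi_y(h)$ and let $y\to z$ in $D$. We obtain
$$\langle\mu,\Delta(h)\rangle\le\tfrac12\|\Delta(h)\|+N(1+2\kappa/\rho)\|h\|.$$
The constants do not depend on $\mu$, so $\Delta(h)=O(\|h\|)$.

By (4.4), $G(b)-G(y)=O(\|b-y\|)$ as $b\to y$, for every $y\in\Omega$. By the Baire theorem, $G$ is Lipschitzian on some ball. By (4.3), it is Lipschitzian near every point.

(2) *$G$ is differentiable at $0$.* Fix $\varepsilon>0$. By (1) and (4.4),
$$\Lambda_y^{-1}(G(y+M_yh)-G(y))=\Delta(h)+\Lambda_y^{-1}B_yh+o(\|h\|).$$
Replacing $(M_y,\Lambda_y)$ by a sufficiently close pair $(M,\Lambda)$ from a countable dense subset changes the left side by at most $\varepsilon\|h\|/2$ for small $h$.

The category principle therefore gives $\delta>0$, a ball $V$, and a mapping $F(b)=\Lambda^{-1}G(Mb)$, Lipschitzian on $V+\delta\overline B_Y$, with the following property. For each $b$ in a dense subset of $V$ there is a bounded operator $A_b$ such that
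$$\|F(b+h)-F(b)-\Delta(h)-A_bh\|\le\varepsilon\|h\|\qquad\text{for }\|h\|\le\delta.$$
Taking $\|h\|=\delta$ gives $\|A_b-A_{b'}\|\le2\varepsilon+2\operatorname{Lip}(F)\|b-b'\|/\delta$. Shrink $V$ so that this is at most $3\varepsilon$, and put $F_1=F-A_{b_0}$ for one such point $b_0\in V$. By continuity,
$$\|F_1(b+h)-F_1(b)-\Delta(h)\|\le4\varepsilon\|h\|\qquad\text{for all }b\in V,\ \|h\|\le\delta.$$
Telescoping shows that, whenever $\sum_i\|h_i\|$ is small enough,
$$\Big\|\Delta\Big(\sum_ih_i\Big)-\sum_i\Delta(h_i)\Big\|\le8\varepsilon\sum_i\|h_i\|.\tag{4.5}$$

For $\|h\|\le1$ and small commensurable $s,t>0$, this gives $\|\Delta(sh)/s-\Delta(th)/t\|\le16\varepsilon$. By continuity the same holds for all small $s,t>0$. As $\varepsilon$ is arbitrary, $\Delta(th)/t$ converges uniformly on bounded sets as $t\downarrow0$. The limit is Lipschitzian and, by (4.5), additive. So $G$ is differentiable at $0$, and Lemma 4.4 applies. $\square$

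Propositions 4.2 and 4.5 give the following theorem by induction.

THEOREM 4.6. *Let $S$ be a closed subset of a Banach space, and let $1\le k\le\infty$. If $S$ is separably $C^k$ homogeneous and compactly epi-Lipschitzian at one point, then $S$ is a $C^k$ submanifold of finite codimension.*

COROLLARY 4.7. *Let $S\subset X$ be closed, $C^k$ homogeneous, and compactly epi-Lipschitzian at one point. Then $S$ is a $C^k$ submanifold in each of the following cases:*

- (i) *$X^*$ is separable, and the symmetries can be chosen with $D\Phi_x(\bar x)-I$ compact.*
- (ii) *The space of bounded operators on $X$ is separable.*

*Proof.* When $X^*$ is separable, so is the space of compact operators on $X$. Hence Theorem 4.6 applies in both cases. $\square$

Case (ii) recovers the theorems of [13, 17] for closed subsets of $\mathbb R^n$. It also covers the infinite dimensional space of Argyros and Haydon [1], which has a separable dual and on which every operator is a scalar multiple of the identity plus a compact operator.

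**5. Second order regularity.** We now drop the separability assumption and use the geometry of $X$ instead.

PROPOSITION 5.1. *Suppose that $X$ has an equivalent norm with modulus of smoothness of power type $1+\alpha$, where $0<\alpha\le1$. If $S$ is $C^2$ homogeneous and compactly epi-Lipschitzian at one point, then $S$ is a $C^{1,\alpha}$ submanifold.*

*Proof.* The space is reflexive, hence Asplund. By Corollary 3.3, $S$ is locally the graph of a $C^1$ mapping $g:\Omega\to E$. We may assume that $m=\dim E\ge1$.

Let $\Xi_\lambda(y)$ be the set of $\xi\in E^*$ such that
$$\langle\xi,g(y+h)-g(y)-Dg(y)h\rangle\le\lambda\|h\|^{1+\alpha}\qquad\text{for }\|h\|<1/\lambda,\ y+h\in\Omega.$$
Each $\Xi_\lambda$ has closed graph, and $\Xi(y)=\bigcup_{\lambda\in\mathbb N}\Xi_\lambda(y)$ is a convex cone.

Restriction to $E$ identifies the normal space at $x=\iota(y)$ with $E^*$. Under this identification, $\Xi(y)$ consists of the normals $p$ with $\langle p,u-x\rangle\le O(\|u-x\|^{1+\alpha})$ on $S$. This condition is preserved by $C^2$ symmetries, so all the cones $\Xi(y)$ are linearly isomorphic. Let $d$ be the dimension of their spans.

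By the smooth variational principle [3], every continuous function $f$ on $\Omega$ admits, at a dense set of points $y$, a minorant $f(y)+\langle\theta,h\rangle-\lambda\|h\|^{1+\alpha}$ of $f(y+h)$ for small $h$. Taking $f=-\xi\circ g$, we see that
$$\{y:\xi\in\Xi(y)\}\text{ is dense in }\Omega\text{ for every }\xi\in E^*.\tag{5.1}$$

Call a tuple $(\xi_0,\dots,\xi_d)$ *free* if it is linearly independent (when $d<m$) or positively spans $E^*$ (when $d=m$). This is an open condition, and every linearly independent tuple $(\xi_1,\dots,\xi_d)$ can be completed to a free one. Hence $\Omega$ is covered by countably many closed sets of the form
$$\{y:\Xi_\lambda(y)\cap V_l\ne\emptyset\text{ for }l=1,\dots,d\},$$
where the $V_l$ are closed balls and, for some $\xi_0$, all tuples in $\{\xi_0\}\times V_1\times\dots\times V_d$ are free.

One of these sets has interior points. By (5.1), some $\Xi(y)$ then contains a free tuple. This is impossible if $d<m$. Thus $d=m$, and $\Xi(y)=E^*$ at one point, hence at all points.

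By the Baire theorem there is a single $\lambda$ such that
$$\|g(y+h)-g(y)-Dg(y)h\|\le\lambda\|h\|^{1+\alpha}$$
for all $y$ in some ball and all $\|h\|<1/\lambda$. For nearby $y,y'$ in this ball, take $\|h\|=\|y-y'\|$. Compare the expansions of $g(y'+h)$ at $y$ and at $y'$, using also that of $g(y')$ at $y$. This gives
$$\|Dg(y)-Dg(y')\|\le6\lambda\|y-y'\|^\alpha.$$
Homogeneity extends the conclusion to all of $S$. $\square$

A mapping $G$ is *$\varepsilon$-differentiable* at $z$ if, for some bounded operator $A$, we have $\|G(b)-G(z)-A(b-z)\|\le\varepsilon\|b-z\|$ for all $b$ near $z$. If this holds for every $\varepsilon>0$, then $G$ is differentiable at $z$.

Johnson, Lindenstrauss, Preiss, and Schechtman [7] proved that, for $1\le q<p<\infty$ and $\varepsilon>0$, every Lipschitzian mapping from a nonempty open subset of $\ell_p$ into $\ell_q$ has a point of $\varepsilon$-differentiability.

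PROPOSITION 5.2. *Let $2<p<\infty$. If $S\subset\ell_p$ is $C^2$ homogeneous and compactly epi-Lipschitzian at one point, then $S$ is a $C^2$ submanifold.*

*Proof.* By Proposition 5.1, $S$ is locally a graph for which $G=Dg$ is $L$-Lipschitzian on $\Omega$. We may assume that $E\ne\{0\}$. Then $Y$ is isomorphic to $\ell_p$ and $Z$ to $\ell_{p/(p-1)}$, so the result of [7] applies to $G$.

Fix $\bar y\in\Omega$. For $y\in\Omega$, apply Lemma 4.3 to a symmetry from $\iota(y)$ to $\iota(\bar y)$. We get a local $C^1$ diffeomorphism $\chi_y$ with $\chi_y(\bar y)=y$ and a $C^1$ mapping $\Psi_y$ such that
$$G(a)=\Psi_y\big(\chi_y(a),G(\chi_y(a))\big)\qquad\text{for }a\text{ near }\bar y.\tag{5.2}$$

Let $O_N$ be the set of $y$ for which (5.2) holds on $B(\bar y,1/N)$ and the mappings $\chi_y$, $\chi_y^{-1}$, $\Psi_y$ have derivatives of norm at most $N$ on the balls of radius $1/N$ about $\bar y$, $y$, $(y,G(y))$, respectively. Fix $N$ such that $O_N$ is nonmeager.

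Let $0<\varepsilon<1$. There are $\delta\in\,]0,1/N[$ and a set $D\subset O_N$, dense in some ball $W$, such that for $y\in D$ the derivatives of $\chi_y$ and $\Psi_y$ stay within $\varepsilon$ of their central values on the corresponding balls of radius $\delta$. Choose $z\in W$ at which $G$ is $\varepsilon$-differentiable, with operator $A$. Then $\|A\|\le L+1$.

Take $y_i\in D$ with $y_i\to z$. Put $a_i=\chi_{y_i}^{-1}(z)$, so that $a_i\to\bar y$, and let
$$A_i=D\Psi_{y_i}(y_i,G(y_i))\circ(I,A)\circ D\chi_{y_i}(\bar y).$$
Compose the three first order approximations in (5.2). For some $\tau>0$ and all large $i$ we obtain
$$\|G(a)-G(a_i)-A_i(a-a_i)\|\le C'\varepsilon\|a-a_i\|\qquad\forall a\in B(\bar y,\tau),$$
where $C'$ depends only on $N$ and $L$.

Since $Z$ is reflexive, the bounded sequence $(A_i)$ has a cluster point in the weak operator topology. Passing to this cluster point shows that $G$ is $C'\varepsilon$-differentiable at $\bar y$. Thus $G$ is differentiable at $\bar y$, and Lemma 4.4 applies. $\square$

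**6. The exact order of smoothness in $\ell_p$.** The examples below are sums of oscillating functions of one variable. A translation changes their phases, and a permutation of coordinates restores the phases up to a very small error. The idea of rearranging up to a small error comes from the Weyl–von Neumann theorem [16].

PROPOSITION 6.1. *For $1\le p<\infty$ there is a locally Lipschitzian function $f:\ell_p\to\mathbb R$ whose graph is homogeneous under real analytic diffeomorphisms of $\ell_p\times\mathbb R$ and is nowhere a submanifold of class*

- (i) *$C^1$, if $p=1$;*
- (ii) *$C^{1,\alpha}$ with $\alpha>p-1$, if $1<p<2$;*
- (iii) *$C^2$, if $p=2$;*
- (iv) *$C^{2,\alpha}$ with $\alpha>0$, if $p>2$.*

*Proof.* (1) *The space.* Put $a_n=2^{-n}$ and $\eta_n=\exp(-4^n)$, and choose integers $m_n\ge4^n\eta_n^{-3}$.

If $p\le2$, let $X_n=\ell_p^{m_n}$, with unit vectors $e_{n,j}$ and coordinate functionals $e^*_{n,j}$. If $p>2$, let $X_n=L_p(\{-1,1\}^{m_n})$ for the uniform probability. In this case let $e_{n,j}$ be the $j$th coordinate function, and let $e^*_{n,j}(x)$ be the mean of $xe_{n,j}$.

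The $\ell_p$ sum $X$ of the spaces $X_n$ is isometric to $\ell_p$. In both cases the systems are biorthogonal, $\|e_{n,j}\|=1$, and
$$\sum_{j=1}^{m_n}e^*_{n,j}(x)^2\le\|x\|^2\qquad\forall x\in X.\tag{6.1}$$
For $p>2$ this is Bessel's inequality. Moreover, every permutation of $(e^*_{n,j})_j$ is induced by a linear isometry of $X_n$.

(2) *The function.* Let $\theta_{n,j}=2\pi j/m_n$ and
$$\gamma(\theta,t)=\sin(\theta+t)-\sin\theta-t\cos\theta.$$
Put $c_n=a_n^p$ if $p\le2$, and $c_n=n^{-2}a_n^2$ if $p>2$. Define
$$f(x)=\sum_{n=1}^\infty c_n\sum_{j=1}^{m_n}\gamma\big(\theta_{n,j},e^*_{n,j}(x)/a_n\big).$$

For $p\le2$, the derivative of $t\mapsto c_n\gamma(\theta,t/a_n)$ vanishes at $0$, and its increments are bounded by $2|t-t'|^{p-1}$. So $f$ is Lipschitzian if $p=1$ and of class $C^{1,p-1}$ if $1<p\le2$.

For $p>2$, the $n$th term vanishes at $0$ together with its derivative. By (6.1), its second derivative has norm at most $n^{-2}$. So $f$ is of class $C^2$.

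(3) *Restoring the phases.* Fix $x\in X$. Let $\theta'_{n,j}\in[0,2\pi[$ be congruent to $\theta_{n,j}+e^*_{n,j}(x)/a_n$ modulo $2\pi$. The identity
$$\gamma(\theta,s+t)=\gamma(\theta,s)+t\,\partial_2\gamma(\theta,s)+\gamma(\theta+s,t)$$
gives, for some $x^*\in X^*$,
$$f(x+h)=f(x)+\langle x^*,h\rangle+\sum_{n,j}c_n\gamma\big(\theta'_{n,j},e^*_{n,j}(h)/a_n\big).\tag{6.2}$$

By (6.1), the number $b_n$ of indices $j$ with $|e^*_{n,j}(x)|/a_n>\eta_n$ is at most $\|x\|^2m_n\eta_n$. Hence every subinterval of $[0,2\pi[$ of length $s$ contains at least
$$\frac{m_n(s-2\eta_n)}{2\pi}-1-b_n$$
of the numbers $\theta'_{n,j}$, counted with multiplicity.

Let $\sigma_n$ be a permutation that puts these numbers in increasing order. Applying the count to initial and final subintervals, we find
$$|\theta'_{n,\sigma_n(j)}-\theta_{n,j}|\le2\eta_n+2\pi(b_n+2)/m_n\le C_x\eta_n,\tag{6.3}$$
with $C_x$ independent of $n$ and $j$.

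(4) *Homogeneity.* Let $T$ be a surjective linear isometry of $X$ with $e^*_{n,\sigma_n(j)}\circ T=e^*_{n,j}$ for all $n,j$. Put $\psi(h)=f(x+Th)-f(h)$. We have
$$\gamma(\theta,t)=\sum_{l\ge2}\sin^{(l)}(\theta)\,t^l/l!.$$
By (6.1)–(6.3), $\psi$ is therefore the sum of a continuous affine function and a series $\sum_{l\ge2}\Pi_l$, where $\Pi_l$ is a homogeneous polynomial of degree $l$ and
$$\|\Pi_l\|\le C_x\sum_n\eta_n2^{nl}/l!.$$
For every $\rho>0$,
$$\sum_{l\ge2}\|\Pi_l\|\rho^l\le C_x\sum_n\exp(-4^n+2^n\rho)<\infty.$$
The same bound justifies rearranging the series. So $\psi$ is real analytic on $X$, and
$$(h,s)\mapsto(x+Th,\ s+\psi(h))$$
is a real analytic diffeomorphism of $X\times\mathbb R$. It maps the graph of $f$ onto itself and sends the origin to $(x,f(x))$.

(5) *Failure of smoothness.* By homogeneity it suffices to consider the origin. Since $f$ is locally Lipschitzian, its graph can be a submanifold of one of the listed classes only if $f$ belongs to that class. For $h_n=(\pi/2)a_ne_{n,m_n}$ we have
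$$f(3h_n)-3f(2h_n)+3f(h_n)-f(0)=2c_n.\tag{6.4}$$
If $f$ were of class $C^1$, $C^{1,\alpha}$, $C^2$, or $C^{2,\alpha}$ near $0$, the left side would be $o(a_n)$, $O(a_n^{1+\alpha})$, $o(a_n^2)$, or $O(a_n^{2+\alpha})$, respectively. In each of the four cases this contradicts the choice of $c_n$. $\square$

THEOREM 6.2. *Let $1\le p<\infty$, and let $k\ge1$ be an integer. Consider the closed subsets of $\ell_p$ that are $C^k$ homogeneous and compactly epi-Lipschitzian at one point.*

- (a) *All these sets are $C^k$ submanifolds if and only if $k<p$ and $k\le2$.*
- (b) *If $k\ge2$, they are all of class $C^{1,p-1}$ when $1<p\le2$, and of class $C^2$ when $p>2$. These classes cannot be replaced by those in Proposition 6.1, even when the symmetries are real analytic.*

*Proof.* For $p>1$, the space $\ell_p$ is Asplund and has modulus of smoothness of power type $\min\{p,2\}$. The positive assertions follow from Corollary 3.3 and Propositions 5.1 and 5.2.

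The graphs in Proposition 6.1 are closed and compactly epi-Lipschitzian, and $\ell_p\times\mathbb R$ is isomorphic to $\ell_p$. They give the negative assertions. $\square$

REMARK 6.3. *The example for $p=1$ shows that Theorem 3.2 does not hold in all separable Banach spaces.*

*The compactly epi-Lipschitzian assumption cannot be dropped either, even for Lipschitzian graphs in Hilbert space. For $p=2$, the graph of $\nabla f$ in $\ell_2\times\ell_2$ is homogeneous under the real analytic diffeomorphisms*
$$(h,w)\mapsto\big(x+Th,\ T(w+\nabla\psi(h))\big).$$
*The mapping $\nabla f$ is Lipschitzian, but by (6.4) and homogeneity it is nowhere differentiable.*

**7. Conclusions.** At first order, compactly epi-Lipschitzian subsets of Asplund spaces behave like closed subsets of $\mathbb R^n$: a point whose type is nonmeager is a manifold point. For homogeneous compactly epi-Lipschitzian sets, the finite dimensional theorem extends to every order and every Banach space when the derivatives of the symmetries form a separable set. For unrestricted symmetries in $\ell_p$, it stops at order two or earlier, as described in Theorem 6.2.

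We have not determined whether the conclusion of Theorem 3.2 can hold in a space that is not Asplund, nor whether Proposition 5.2 remains true in $c_0$.
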